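\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CH}{C_{\mathrm H}}
\newcommand{\Cini}{C_{\mathrm{ini}}}
\newcommand{\Nit}{N_{\mathrm{Iter}}}
\newcommand{\cRE}{c_{\mathrm{RE}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Error Bounds for Easily Tunable\\ Robust and Sparse Linear Regression}
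\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression is hard to tune when the noise scale is unknown and some responses are corrupted. Sasai and Fujisawa addressed this problem by alternating SLOPE-penalized Huber regression with a median-of-means scale update, and then fitting the intercept by square-root SLOPE. We give a short, self-contained proof of their main theorem, for the same estimator. On pairwise differences of the data, Huber regression is accurate however small its threshold is, so a crude upper bound on the scale update suffices. All the estimates needed for the covariates follow from one maximal inequality, proved without chaining or peeling. The intercept is read off from its optimality conditions. The argument also improves the theorem: the minimax dependence on the number of outliers is attained without knowing that number.
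\end{abstract}

\section{Introduction}
Penalized estimators of a sparse vector are well understood when the noise level is known and the data are clean. Dropping both conditions leads to the model
\begin{equation}\label{model}
y_i=\ip{x_i}{\beta^*}+\mu^*+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,2n.
\end{equation}
Here $\beta^*\in\R^d$ has at most $s$ nonzero entries, the covariates $x_i$ are $L$-subGaussian with covariance $\Sigma$, and the noise $\xi_i$ has unknown standard deviation $\sigma$. An adversary who sees the sample chooses $\theta^*$, subject to having at most $o$ nonzero entries.

Sasai and Fujisawa \cite{SF} constructed an estimator $(\hat\beta,\hat\mu)$ whose tuning does not involve $s$, $o$ or the value of $\sigma$. Their main result, \cite[Theorem 3.1]{SF}, says that if the noise has $M>2$ moments, then with probability at least $1-14\delta$,
\begin{equation}\label{old}
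\|\hat\beta-\beta^*\|_\Sigma+|\hat\mu-\mu^*|\lesssim \sigma L^5\left(\frac{\rho}{\sqrt\kappa}\sqrt{\frac{s\log(ed/s)}n}+\Big(\frac on\Big)^{1-\frac2M}+\sqrt{\frac{\log(1/\delta)}n}\right).
\end{equation}
In this bound $\rho^2$ dominates the diagonal of $\Sigma$ and $\kappa$ is a restricted eigenvalue. For subGaussian noise the middle term becomes $\frac on\log\frac no$. The first term is misprinted in \cite{SF}; Remark~\ref{r:reading} explains the correction and compares the hypotheses.

The proof in \cite{SF} uses generic chaining for several processes, the majorizing measure theorem, Bousquet's inequality, three peeling lemmas and a uniform deviation bound for median-of-means. The proof given here uses none of these. It takes no lemma from \cite{SF}, and its only outside inputs are the textbook facts listed in Appendix~\ref{s:aux}. It also replaces the middle terms above by $(o/n)^{1-1/M}$ and $\frac on\sqrt{\log(n/o)}$. These rates are obtained in \cite[Corollary 3.1]{SF} only after tuning with $o$.

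Section~\ref{s:rel} reviews earlier work and outlines the argument. Section~\ref{s:res} states the result. Sections~\ref{s:coef} and~\ref{s:int} treat the two stages of the estimator, and the appendix contains all the proofs.

\section{Related Work and Our Approach}\label{s:rel}
SLOPE attains the optimal sparse rate without knowledge of $s$ \cite{BLT}. Penalized Huber-type estimators under response contamination were analyzed in \cite{DT,Chi,Tho}, with tuning that depends on the noise scale. Loh \cite{Loh} calibrates the Huber threshold by Lepski's method. Minsker, Ndaoud and Wang \cite{MNW} remove the scale by applying square-root SLOPE jointly to the coefficients and the outliers. Their paper and \cite{SF} are the closest to ours. We know of no proof of \eqref{old} for the estimator of \cite{SF} other than the original one.

The comparison theorems for subGaussian vectors on which \cite{SF} relies have recently received much shorter proofs. Song and Talagrand \cite{ST} give a very short proof of the convex-order form, and \cite{Zad,Inf} use Bayesian estimation. These results could replace the majorizing measure theorem in \cite{SF}. They would leave in place the peeling over the threshold, the two-sided analysis of the scale update and the analysis of the intercept.

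Our proof has four steps.
\begin{enumerate}
\item Prove one maximal inequality for sums of Lipschitz functions of $\ip{x_i}v$.
\item Deduce an error bound for Huber regression at all thresholds $\tau\ge0$ simultaneously.
\item Bound the scale update from above by counting blocks, and solve a linear recursion.
\item Sum the optimality conditions of the intercept problem.
\end{enumerate}
The ideas behind these steps, and their sources, are as follows.
\begin{itemize}
\item \textbf{No chaining.} We split a subGaussian vector into a part bounded in the dual SLOPE norm and a part in a covariance ellipsoid (Lemma~\ref{l:split}). Up to constants, the splitting also follows from subGaussian comparison, Gaussian concentration and the width computation in \cite{BLT}. We construct it directly as a posterior mean. The construction combines the method of mixtures \cite{PLS} with a sparsity prior, in the spirit of \cite{DTs} and of Maurey's random sums of coordinate vectors.
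\item \textbf{No peeling.} Once the sample is sorted by the size of the noise, the Huber score at any threshold is an average of partial sums. Doob's inequality therefore gives uniformity in $\tau$.
\item \textbf{No lower bound on the scale.} The data are differenced in \cite{SF} to remove the intercept; see also \cite{PJL}. A difference of two i.i.d.\ variables always has mass near zero, by a classical pigeonhole argument (compare \cite{AY}). This supplies curvature at every threshold. That mass near zero suffices for Huber regression is known from \cite{dNS}, and the absolute loss on differences underlies the rank Lasso \cite{WPBLW}. We measure curvature with a truncated quadratic, as in \cite{SZF,SF}.
\item \textbf{No estimation of $\theta^*$.} As in \cite{MNW}, the largest noise values are counted as outliers. The remaining values have small sums over small sets, a form of resilience \cite{SCV}. This bounds $\hat\mu-\mu^*$ directly, with no need to control $\hat\theta-\theta^*$.
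\end{itemize}
The contraction of the iterates and the union bound over the positions of the outliers are kept from \cite{SF}. Other estimators are known to adapt to $o$ \cite{JOR}. Our point is that this one does so unchanged.

\section{Method and Result}\label{s:res}
\subsection{Method}
Let $v_1^\sharp\ge v_2^\sharp\ge\cdots$ be the sorted absolute entries of a vector $v$. For positive nonincreasing weights $\gamma$, the SLOPE norm is $\|v\|_\gamma=\sum_j\gamma_jv_j^\sharp$. Put $\|v\|_\Sigma^2=v^\top\Sigma v$ and
\[
\lambda_j=\sqrt{\frac{\log(ed/j)}n},\qquad \Lambda^2=\sum_{j\le s}\lambda_j^2\le\frac{2s\log(ed/s)}n,\qquad t=\log\frac2\delta,\qquad m=o+\lceil t\rceil .
\]
Throughout, $1\le s\le d$, $o\le n/e$, $\delta\le1/9$ and $m\le n$. Terms with a factor $o$ are zero when $o=0$. We write $a^\pm=\max\{\pm a,0\}$. Unless stated otherwise, $\lesssim$ hides a numerical constant, and $c$ is a sufficiently small positive numerical constant.

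\begin{assumption}\label{a:x}
The $x_i$ are i.i.d.\ and centered, with covariance $\Sigma$ and $\max_j\Sigma_{jj}\le\rho^2$. For some $L\ge1$ and all $v$, we have $\E e^{\ip{x_i}v}\le e^{L^2\|v\|_\Sigma^2}$.
\end{assumption}

\begin{assumption}\label{a:re}
There are $\kappa>0$ and $\cRE>1$ such that $\|v\|_\Sigma^2\ge\kappa\|v\|_2^2$ whenever $\|v\|_\lambda\le2\cRE\Lambda\|v\|_2$.
\end{assumption}

\begin{assumption}\label{a:xi}
The $\xi_i$ are i.i.d., centered and independent of the covariates, with $\varsigma=\E|\xi_i|\in(0,\infty)$.
\end{assumption}

The last assumption is needed only for the intercept. It covers both noise classes of \cite{SF}.

\begin{assumption}\label{a:tail}
For some $\nu>0$ we have $\E\Phi(|\xi_i|/\nu)\le1$, where either $\Phi(u)=u^M$ with $M>2$ (heavy-tailed noise) or $\Phi(u)=e^{u^2-1}$ (subGaussian noise).
\end{assumption}

If $\E|\xi_i|^M\le\sigma_M^M$, take $\nu=\sigma_M$. If $\PP(|\xi_i|\ge u)\le2e^{-u^2/\sigma_M^2}$, take $\nu=\frac32\sigma_M$, since then $\E e^{\xi_i^2/\nu^2}\le1+\int_1^\infty2y^{-9/4}dy<e$. Define
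\[
\omega_i=\Phi^{-1}(n/i),\qquad \iota_i=\omega_i/\sqrt n,\qquad i=1,\dots,n.
\]
Thus $\iota_i$ is $n^{-1/2}(n/i)^{1/M}$ or $\sqrt{\log(en/i)/n}$, exactly as in \cite[Theorem 3.1]{SF}. The estimator is recalled below. Its subroutines are defined in Sections~\ref{s:coef} and~\ref{s:int}.

\begin{algorithm}[H]
\caption{The estimator of Sasai and Fujisawa}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(y_i,x_i)_{i\le2n}$; positive constants $\Cini,\CH,C_\lambda,C_\iota$; an integer $\Nit\ge1$; a divisor $B$ of $n$
\STATE $(y_i',x_i')\leftarrow(y_i-y_{n+i},\,x_i-x_{n+i})/\sqrt2$ for $i\le n$, and $\hat\varsigma_0\leftarrow\Cini$
\STATE For $k=1,\dots,\Nit$: $\ \hat\beta_k\leftarrow\hat\beta(\CH\hat\varsigma_{k-1})$ by \eqref{huber}, then $\hat\varsigma_k\leftarrow\hat\varsigma(\hat\beta_k)$ by \eqref{mom}
\STATE Return $\hat\beta=\hat\beta_{\Nit}$ and the intercept $\hat\mu$ given by \eqref{sqrt}
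\end{algorithmic}
\end{algorithm}

\subsection{Result}
Define
\[
R=\frac{C_\lambda\Lambda}{\sqrt\kappa}+L\sqrt{\frac tn}+L\frac on\sqrt{\log\frac{en}o},\qquad r_\iota=\Big(\sum_{i\le m}\iota_i^2\Big)^{1/2}.
\]

\begin{theorem}\label{t:main}
There are numerical constants $c,C_0>0$ with the following property. Let Assumptions \ref{a:x}--\ref{a:tail} hold, and suppose that
\begin{gather}
C_\lambda\ge\frac{102\,\cRE}{\cRE-1}L\rho,\qquad B\ge\max\{8o,128\log(1/\delta)\},\qquad C_\iota\ge\frac{3\nu}\varsigma,\label{tune}\\
L(\CH+L^2)R\le c,\qquad C_\iota r_\iota\le c,\qquad (C_0\CH R)^{\Nit-1}\Cini\le\varsigma.\label{small}
\end{gather}
Then, with probability at least $1-10\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\|\hat\beta-\beta^*\|_\Sigma+|\hat\mu-\mu^*|\lesssim(\CH+L^2)\varsigma R+C_\iota\nu\left(\frac on\Phi^{-1}\Big(\frac no\Big)+\sqrt{\frac{\log(1/\delta)}n}\right).
\]
\end{theorem}

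Now take the tuning of \cite{SF}, namely $C_\lambda$ a large constant times $L\rho$ and $\CH=72L^4$. As in that paper, regard $\cRE$, $C_\iota$ and $M$ as fixed. We have $\varsigma\le\sigma$, $\nu\le C_\iota\sigma/3$, and $\log(ex)\le Mx^{2/M}$ for $x\ge1$. Substituting these gives the next statement.

\begin{corollary}\label{c:main}
Let Assumptions \ref{a:x}--\ref{a:tail} and \eqref{tune} hold with this tuning. If $(s\log(ed/s)+\log(1/\delta)+o)/n$ is small enough and $\Nit$ is large enough for \eqref{small} to hold, then with probability at least $1-10\delta$,
\[
\|\hat\beta-\beta^*\|_\Sigma+|\hat\mu-\mu^*|\lesssim \sigma L^5\left(\frac{\rho}{\sqrt\kappa}\sqrt{\frac{s\log(ed/s)}n}+\Big(\frac on\Big)^{1-\frac1M}+\sqrt{\frac{\log(1/\delta)}n}\right)
\]
for heavy-tailed noise. For subGaussian noise, the middle term is $\frac on\sqrt{\log(n/o)}$.
\end{corollary}

This contains both parts of the main theorem of \cite{SF}. The contamination terms match the lower bounds of \cite[Theorem 2.3]{MNW}.

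\begin{remark}[Comparison with the printed statement]\label{r:reading}\leavevmode
\begin{enumerate}
\item The first term of \eqref{old} is printed in \cite{SF} as $\frac\rho\kappa\sqrt{\log(ed/s)/n}$. Without $s$ it would contradict the minimax lower bound \cite{BLT}. Also, $\rho/\kappa$ changes when the covariates are rescaled, whereas the error does not. The term in \eqref{old} is the one that \cite[Proposition A.1]{SF} produces. For $\kappa\le1$ it implies the version with $1/\kappa$.
\item The restricted eigenvalue condition is printed with $\|v\|_\lambda\le\cRE\Lambda\|v\|_2^2$. By scaling $v$, this means $\Sigma\succeq\kappa I$, which implies Assumption~\ref{a:re}. Our homogeneous cone, including the factor $2$, is the one needed in the proof of \cite[Lemma C.1]{SF}.
\item Independence of the noise and the covariates is assumed in \cite[Theorem 4.2]{SF}, on which the main theorem there rests. We normalize the objectives \eqref{huber} and \eqref{sqrt} as in the proofs of \cite{SF}.
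\item In \cite{SF}, $C_\iota=80$ and $\E\xi_i^2\I_{|\xi_i|\le1/2}\ge1/4$. Taken literally, this forces $|\xi_i|=1/2$, so that $\nu=\varsigma$ is allowed and $80$ satisfies \eqref{tune}. The scale-free form $\E\xi_i^2\I_{|\xi_i|\le a\sigma_M}\ge b\sigma_M^2$ gives $\varsigma\ge b\sigma_M/a$, so $80$ is admissible whenever $a/b\le17$. With $C_\iota\ge5\sigma_M/\varsigma$, no small-ball condition is needed.
\item The main theorem of \cite{SF} leaves the smallness threshold and $\Nit$ implicit. Condition \eqref{small} specifies them. We do not need the requirements $\CH\ge72L^4$ and $\Cini\ge\varsigma$ of \cite[Section 4]{SF}, and the blocks may have length one.
\end{enumerate}
\end{remark}

\section{Estimation of the Sparse Coefficients}\label{s:coef}
In this section, Assumptions \ref{a:x}--\ref{a:xi} and the first two conditions of \eqref{tune} are in force, and $L^2R\le c$. Put $\xi_i'=(\xi_i-\xi_{n+i})/\sqrt2$. Then $y_i'=\ip{x_i'}{\beta^*}+\xi_i'$ outside a set $O$ of at most $o$ indices. The vectors $x_i'$ are symmetric and satisfy Assumption~\ref{a:x} with the same $\Sigma$ and $L$. Define the cone
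\[
\mathcal C=\{v\in\R^d: L\rho\|v\|_\lambda\le R\|v\|_\Sigma\}.
\]
We write $\mathcal E$ for the event of Proposition~\ref{p:event}, which has probability at least $1-6\delta$.

\subsection{PENALIZED-HUBER-REGRESSION}
For $\tau>0$, let $H_\tau(u)$ equal $u^2/(2\tau)$ if $|u|\le\tau$ and $|u|-\tau/2$ otherwise. Let $H_0(u)=|u|$ be its limit. After division by $\tau$, the regression step of \cite{SF} is
\begin{equation}\label{huber}
\hat\beta(\tau)\in\argmin_{\beta\in\R^d}\ \frac1n\sum_{i=1}^nH_\tau\big(y_i'-\ip{x_i'}\beta\big)+C_\lambda\|\beta\|_\lambda .
\end{equation}

\begin{theorem}\label{t:huber}
There is a numerical constant $C_1$ such that on $\mathcal E$, for every $\tau\ge0$ and every minimizer in \eqref{huber},
\[
\hat\beta(\tau)-\beta^*\in\mathcal C\qquad\text{and}\qquad\|\hat\beta(\tau)-\beta^*\|_\Sigma\le C_1R\,(\tau+L^2\varsigma).
\]
\end{theorem}

\begin{remark}
The corresponding result \cite[Theorem 4.1]{SF} needs $\tau\gtrsim L^4\varsigma$. This is why the scale update must there be bounded from below, uniformly in the coefficient vector.
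\end{remark}

\subsection{ROBUST-ABSOLUTE-MOMENT}
Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_B$ of length $N=n/B$. The scale update is
\begin{equation}\label{mom}
\hat\varsigma(\beta)=8\operatorname*{median}_{j\le B}\ \frac1N\sum_{i\in I_j}\big|y_i'-\ip{x_i'}\beta\big|.
\end{equation}

\begin{theorem}\label{t:mom}
On $\mathcal E$, outside an event of probability at most $\delta$, every $\beta\in\beta^*+\mathcal C$ satisfies $\hat\varsigma(\beta)\le192\varsigma+96\|\beta-\beta^*\|_\Sigma$.
\end{theorem}

\begin{remark}\label{r:zero}
The loss $H_0$ keeps the algorithm well defined if an update vanishes. Theorem~\ref{t:main} does not depend on this convention in the setting of \cite{SF}. The block length prescribed there satisfies $\sqrt N\ge\max\{3600L^3,4\sigma/\varsigma\}$, and then no update vanishes outside a further event of probability $2\delta$ (Appendix~\ref{s:pmom}). The total, $12\delta$, is still below $14\delta$.
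\end{remark}

\subsection{COEFFICIENTS-ESTIMATION}
The two theorems combine into a linear recursion for the error. Let $C_0=96C_1$.

\begin{theorem}\label{t:iter}
Suppose that $q=C_0\CH R\le1/2$ and $q^{\Nit-1}\Cini\le\varsigma$. On the event where Theorems \ref{t:huber} and \ref{t:mom} apply,
\[
\hat\beta-\beta^*\in\mathcal C\qquad\text{and}\qquad\|\hat\beta-\beta^*\|_\Sigma\lesssim(\CH+L^2)\varsigma R.
\]
\end{theorem}

\section{Estimation of the Intercept}\label{s:int}
As in \cite[Section 5]{SF}, we use the first $n$ original observations; using all $2n$ changes only constants. The estimator is
\begin{equation}\label{sqrt}
(\hat\mu,\hat\theta)\in\argmin_{\mu\in\R,\ \theta\in\R^n}\ \Big(\frac1{2n}\sum_{i=1}^n\big(y_i-\ip{x_i}{\hat\beta}-\mu-\sqrt n\,\theta_i\big)^2\Big)^{1/2}+C_\iota\|\theta\|_\iota .
\end{equation}

\begin{theorem}\label{t:int}
Let Assumptions \ref{a:x}--\ref{a:tail} hold, with $C_\iota\ge3\nu/\varsigma$ and $C_\iota r_\iota\le c$. On $\mathcal E$, outside an event of probability at most $3\delta$, the following holds for every $\hat\beta\in\beta^*+\mathcal C$ with $L\|\hat\beta-\beta^*\|_\Sigma\le\varsigma/100$:
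\[
|\hat\mu-\mu^*|\lesssim\|\hat\beta-\beta^*\|_\Sigma+C_\iota\nu\left(\frac on\Phi^{-1}\Big(\frac no\Big)+\sqrt{\frac tn}\right).
\]
\end{theorem}

\begin{remark}
The bound of \cite[Theorem 5.1]{SF} contains $r_\iota^2$, and hence a term $(\log(1/\delta)/n)^{1-2/M}$. For $2<M<4$ this exceeds the last term of \eqref{old}. Theorem~\ref{t:int} gives the announced dependence on $\delta$ for every $M>2$.
\end{remark}

Theorem~\ref{t:main} follows. Under \eqref{small}, Theorem~\ref{t:iter} applies and gives $L\|\hat\beta-\beta^*\|_\Sigma\le\varsigma/100$, so Theorem~\ref{t:int} applies too. The failure probabilities add up to $6\delta+\delta+3\delta$.

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Key Tools in Sections \ref{s:coef} and \ref{s:int}}\label{s:key}
We use three propositions, proved in Appendix~\ref{s:props}. Define the compact set
\[
K=\{v\in\R^d:\|v\|_\Sigma\le1,\ L\rho\|v\|_\lambda\le R\}.
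\]
Every $v\in\mathcal C$ belongs to $\|v\|_\Sigma K$.

\begin{proposition}\label{p:max}
Let $x_1,\dots,x_p$ satisfy Assumption~\ref{a:x}, and let $\phi_i:\R\to\R$ be fixed $a_i$-Lipschitz functions with $\phi_i(0)=0$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
\max_{k\le p}\ \sup_{v\in K}\ \sum_{i\le k}\big(\phi_i(\ip{x_i}v)-\E\phi_i(\ip{x_i}v)\big)\le8\|a\|_2\big(\sqrt nR+L\sqrt u\big).
\]
\end{proposition}

Five applications of this inequality give everything we need about the covariates. Let $\chi_i=1$ if $\xi_i'\ge0$ and $\chi_i=-1$ otherwise. Set
\[
T=7L^2,\qquad\psi(g)=\big(\min\{g^+,T\}^2-\tfrac14\big)^+ .
\]

\begin{proposition}\label{p:event}
Let Assumptions \ref{a:x} and \ref{a:xi} hold, and let $R\le1/25$. On an event $\mathcal E$ of probability at least $1-6\delta$, for all $v\in K$ and $b\ge0$,
\begin{align}
\frac1n\sum_{i:|\xi_i'|>b}\chi_i\ip{x_i'}v&\le16R,\label{E1}\\
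\frac1n\sum_{i:|\xi_i'|\le b}\psi(\chi_i\ip{x_i'}v)&\ge\frac b{128(b+\varsigma)}-33TR\qquad\text{if }\|v\|_\Sigma=1,\label{E2}\\
\max_{|I|\le o}\ \frac1n\sum_{i\in I}|\ip{x_i'}v|&\le17R,\label{E3}\\
\frac1n\sum_{i\le n}|\ip{x_i'}v|\le\frac1n\sum_{i\le2n}|\ip{x_i}v|&\le3,\label{E4}\\
\Big(\frac1n\sum_{i\le n}\ip{x_i}v^2\Big)^{1/2}&\le22L.\label{E5}
\end{align}
\end{proposition}

The last proposition is deterministic. Put $\Omega_k=\sum_{i\le k}\omega_i$, and note that $\omega_1\ge\dots\ge\omega_n=1$.

\begin{proposition}\label{p:loc}
Let $\nu\ge\varsigma>0$, $A\ge4\nu/\varsigma$ and $0\le\eta\le\varsigma/16$. Let $G\subset\{1,\dots,n\}$ omit $\ell$ indices, where $A^2\sum_{i\le\ell}\omega_i^2\le n/256$. Suppose that $z\in\R^n$ satisfies, for both signs and all $J\subset G$,
\begin{equation}\label{stable}
\Big|\sum_{i\in G}z_i^\pm-\frac{n\varsigma}2\Big|\le n\eta,\qquad\|z_J\|_1\le2\nu\Omega_{|J|}+n\eta,\qquad\|z_G\|_2\le3\nu\sqrt n .
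\end{equation}
Then every minimizer $(\hat\mu,\hat\vartheta)$ of $\sqrt n\|z-\mu\mathbf1-\vartheta\|_2+A\|\vartheta\|_\omega$ satisfies $|\hat\mu|\le12\eta+48A\nu\Omega_\ell/n$.
\end{proposition}

\section{Proofs of Theorems \ref{t:huber}, \ref{t:mom}, \ref{t:iter} and \ref{t:int}}
\subsection{Proof of Theorem \ref{t:huber}}
Write $\Delta=\hat\beta(\tau)-\beta^*$, $r=\|\Delta\|_\Sigma$ and $u_i=\ip{x_i'}\Delta$. We may assume $\Delta\ne0$. Let $h_\tau=H_\tau'$, with $h_0(0)=0$.

\medskip\noindent\underline{Step 1: The cone.}
By optimality, there are $\hat h_i\in\partial H_\tau(y_i'-\ip{x_i'}{\hat\beta(\tau)})\subset[-1,1]$ such that $\frac1n\sum_i\hat h_ix_i'$ is a subgradient of $C_\lambda\|\cdot\|_\lambda$ at $\hat\beta(\tau)$. By Lemma~\ref{l:slope},
\[
-\frac1n\sum_i\hat h_iu_i\le C_\lambda\big(\|\beta^*\|_\lambda-\|\beta^*+\Delta\|_\lambda\big)\le2Rr-102L\rho\|\Delta\|_\lambda .
\]
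Let $h_i=\hat h_i$ for $i\notin O$ and $h_i=h_\tau(\xi_i'-u_i)$ for $i\in O$. Then $h_i\in\partial H_\tau(\xi_i'-u_i)$ for every $i$, so convexity gives
\[
D_i:=(h_\tau(\xi_i')-h_i)u_i\ge0.
\]
Since $h_\tau(\xi_i')=\chi_i\int_0^1\I_{|\xi_i'|>\tau y}\,dy$, the score is an average of the sums in \eqref{E1}. Apply \eqref{E1} and \eqref{E3} to $v=R\Delta/(Rr+L\rho\|\Delta\|_\lambda)\in K$. This gives
\[
\frac1n\sum_ih_\tau(\xi_i')u_i+\frac1n\sum_{i\in O}(\hat h_i-h_i)u_i\le(16+34)\big(Rr+L\rho\|\Delta\|_\lambda\big).
\]
Adding the two bounds, we obtain
\begin{equation}\label{basic}
\frac1n\sum_iD_i+52L\rho\|\Delta\|_\lambda\le52Rr .
\end{equation}
In particular $\Delta\in\mathcal C$, $r>0$ and $\Delta/r\in K$.

\medskip\noindent\underline{Step 2: Curvature.}
Put $b=\max\{\tau,r/2\}$. We claim that
\begin{equation}\label{curv}
D_i\ge\frac{r^2}{\tau+Tr}\,\psi(\chi_iu_i/r)\qquad\text{whenever }|\xi_i'|\le b.
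\end{equation}
Write $\xi=|\xi_i'|$ and $u=\chi_iu_i$. If $u\le r/2$, the right side vanishes. So let $u>r/2$; then $\xi\le\tau$ or $\xi<u$. For $\tau>0$, $D_i$ is $u/\tau$ times the length of $[\xi-u,\xi]\cap[-\tau,\tau]$, and in either case this length is at least $\min\{u,\tau\}$. For $\tau=0$ we have $\xi<u$, so $D_i\ge u$. Hence $D_i\ge u^2/\max\{\tau,u\}$ for all $\tau\ge0$. This bound is increasing in $u$, and replacing $u$ by $\min\{u,Tr\}$ proves \eqref{curv}.

Combining \eqref{basic}, \eqref{curv} and \eqref{E2}, we get
\[
\frac b{128(b+\varsigma)}\le33TR+52R\,\frac{\tau+Tr}r\le85R\,\frac{\tau+Tr}r .
\]
Because $\tau\le b$ and $r\le2b$, it follows that
\[
r\lesssim R(\tau+Tr)(1+\varsigma/b)\le R(\tau+Tr+\varsigma+2T\varsigma).
\]
Since $TR\le7c$, the term $RTr$ can be absorbed into the left side.\qed

\subsection{Proof of Theorem \ref{t:mom}}\label{s:pmom}
Call a block noisy if the mean of $|\xi_i'|$ over it exceeds $24\varsigma$. By Markov's inequality, this has probability at most $\sqrt2/24<1/16$. By Hoeffding's inequality, at most $B/8$ blocks are noisy, except with probability $e^{-B/128}\le\delta$. At most $o\le B/8$ blocks meet $O$.

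At least $B/2$ of the block means in \eqref{mom} are at least the median. At least $B/4$ of those blocks are neither noisy nor meet $O$. Averaging over them and using \eqref{E4}, we obtain
\[
\frac{\hat\varsigma(\beta)}8\le24\varsigma+\frac4n\sum_{i\le n}|\ip{x_i'}{\beta-\beta^*}|\le24\varsigma+12\|\beta-\beta^*\|_\Sigma ,
\]
as required.\qed

\begin{proof}[Proof of Remark \ref{r:zero}]
Suppose that $\hat\varsigma(\beta^*+\Delta)=0$ with $\Delta\in\mathcal C$. Then $\xi_i'=\ip{x_i'}\Delta$ on a union $I$ of blocks with $|I|\ge n/4$. There are at most $2^B$ such unions.

If $\Delta=0$, then $\xi'_I=0$. By Jensen and Cauchy--Schwarz, $\PP(\xi_i'\ne0)\ge\varsigma^2/(2\sigma^2)$. So this case has probability at most $2^Be^{-n\varsigma^2/(8\sigma^2)}\le e^{-B}\le\delta$.

Otherwise $v=\Delta/\|\Delta\|_\Sigma$ satisfies $\sum_{i\in I}\psi(-\chi_i\ip{x_i'}v)=0$. Condition on the noise, and apply Lemma~\ref{l:elem} and Proposition~\ref{p:max} with $u=t+B$. Except with probability $\delta$, all such sums are at least $|I|/8-16T\sqrt{n|I|}\,(2R+L/\sqrt N)$, which is positive.
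\end{proof}

\subsection{Proof of Theorem \ref{t:iter}}
Let $r_k=\|\hat\beta_k-\beta^*\|_\Sigma$ and $a=C_1R(192\CH+L^2)\varsigma$. By Theorem~\ref{t:huber}, every iterate lies in $\beta^*+\mathcal C$ and $r_1\le q\Cini+a$. Together with Theorem~\ref{t:mom}, it also gives $r_{k+1}\le qr_k+a$. Therefore $r_{\Nit}\le q^{\Nit}\Cini+2a\le q\varsigma+2a\le3a$.\qed

\subsection{Proof of Theorem \ref{t:int}}
Both choices of $\Phi$ are increasing convex functions of $u^2$ with $\Phi(1)=1$. By Jensen's inequality, $\varsigma^2\le\E\xi_i^2\le\nu^2$. Moreover, $\Phi(u)/u^2$ is nondecreasing on $[1,\infty)$, so
\begin{equation}\label{Phi}
\Phi^{-1}(ay)\le\sqrt a\,\Phi^{-1}(y)\qquad(a,y\ge1).
\end{equation}
Let $b=\nu\omega_m$, $G=\{i\le n:\theta_i^*=0,\ |\xi_i|\le b\}$ and $\ell=n-|G|$.

\medskip\noindent\underline{Step 1: The noise on $G$.}
The variables $X_i=\min\{1,\frac mn\Phi(|\xi_i|/\nu)\}$ satisfy $\E e^{X_i}\le1+(e-1)m/n$. Hence $\sum_{i\le n}X_i\le em$, except with probability $e^{-m}\le\delta$. On this event,
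\[
\ell\le o+em\le4m,\qquad\sum_{i\in G}\Phi(|\xi_i|/\nu)\le en .
\]
Since $u^2\le1+\Phi(u)$, we get $\|\xi_G\|_2\le2\nu\sqrt n$. For nonempty $J\subset G$, Jensen's inequality and \eqref{Phi} give
\[
\|\xi_J\|_1\le\nu|J|\,\Phi^{-1}(en/|J|)\le2\nu|J|\,\omega_{|J|}\le2\nu\Omega_{|J|}.
\]
Next, $\E\xi_i^\pm=\varsigma/2$. Truncation at $b$ lowers this mean by at most $bm/n$, because $|\xi_i|/b\le\frac mn\Phi(|\xi_i|/\nu)$ when $|\xi_i|>b$. Apply Bernstein's inequality to $\xi_i^\pm\I_{|\xi_i|\le b}$, and then delete the contaminated terms, whose sum is at most $ob$. Except with probability $2\delta$,
\[
\Big|\frac1n\sum_{i\in G}\xi_i^\pm-\frac\varsigma2\Big|\le\eta_0:=\nu\sqrt{\frac{2t}n}+\frac{3\nu m\omega_m}n .
\]
Since $r_\iota^2\ge m\omega_m^2/n\ge t/n$, we have $\eta_0\le5\nu r_\iota\le2c\varsigma$.

\medskip\noindent\underline{Step 2: Applying Proposition \ref{p:loc}.}
Let $r=\|\hat\beta-\beta^*\|_\Sigma$ and $z_i=y_i-\ip{x_i}{\hat\beta}-\mu^*$. On $G$ we have $z_i=\xi_i-\ip{x_i}{\hat\beta-\beta^*}$. By Step 1, \eqref{E4} and \eqref{E5}, the vector $z$ satisfies \eqref{stable} with $\eta=\eta_0+3r\le\varsigma/16$.

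Put $A=\sqrt2C_\iota\ge4\nu/\varsigma$. Then $A^2\sum_{i\le\ell}\omega_i^2\le8nC_\iota^2r_\iota^2\le n/256$. Multiply the objective in \eqref{sqrt} by $\sqrt2\,n$, set $\vartheta=\sqrt n\theta$, and shift $\mu$ by $\mu^*$. It becomes the objective of Proposition~\ref{p:loc}. By \eqref{Phi}, $\omega_i\le\sqrt{m/i}\,\omega_m$ for $i\le m$, so $\Omega_\ell\le4\Omega_m\le8m\omega_m$. Consequently,
\[
|\hat\mu-\mu^*|\lesssim r+\nu\sqrt{t/n}+C_\iota\nu\,m\omega_m/n .
\]
Finally, $m\omega_m\le o\,\omega_o+\lceil t\rceil\omega_{\lceil t\rceil}\le o\,\Phi^{-1}(n/o)+\sqrt{n\lceil t\rceil}$, again by \eqref{Phi}.\qed

\section{Proofs of the Propositions in Appendix \ref{s:key}}\label{s:props}
\subsection{Proof of Proposition \ref{p:max}}
We may assume $a\ne0$. Let $Z_k$ be the supremum over $K$ of the $k$th partial sum. As a supremum of martingales, $(Z_k)$ is a submartingale. The function
\[
\Psi(y)=\exp\Big\{L^{-2}\Big[\Big(\frac y{8\|a\|_2}-\sqrt nR\Big)^+\Big]^2\Big\}
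\]
is convex and nondecreasing. With independent random signs $\epsilon_i$, the vector $z=\sum_i\epsilon_ia_ix_i/(L\|a\|_2)$ satisfies the hypothesis of Lemma~\ref{l:split}. Hence $L\sup_{v\in K}\ip zv\le4(\sqrt nR+LW)$. By symmetrization and contraction,
\[
\E\Psi(Z_p)\le\E\Psi\Big(2\sup_{v\in K}\sum_i\epsilon_i\phi_i(\ip{x_i}v)\Big)\le\E\Psi\Big(2L\|a\|_2\sup_{v\in K}\ip zv\Big)\le\E e^{W^2}\le2 .
\]
Doob's inequality gives $\PP(\max_k\Psi(Z_k)\ge e^u)\le2e^{-u}$, which is the claim.\qed

\subsection{Proof of Proposition \ref{p:event}}
Condition on the noise, and recall that $L\sqrt{t/n}\le R$. Each of the five uses of Proposition~\ref{p:max} below fails with probability at most $\delta$, after the indicated union bound.

For \eqref{E1}, order the indices by decreasing $|\xi_i'|$. The sets $\{i:|\xi_i'|>b\}$ are then initial segments. Take $\phi_i(g)=\chi_ig$ and $u=t$.

For \eqref{E2}, use the increasing order, the $2T$-Lipschitz functions $\phi_i(g)=-\psi(\chi_ig)$, and $u=t$. By Lemma~\ref{l:elem}, the left side of \eqref{E2} is at least $\frac1{8n}\#\{i:|\xi_i'|\le b\}-32TR$. By the Dvoretzky--Kiefer--Wolfowitz inequality and Lemma~\ref{l:elem}, outside a sixth event of probability $\delta$,
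\[
\frac1n\#\{i:|\xi_i'|\le b\}\ge\frac b{16(b+\varsigma)}-R\qquad\text{for all }b\ge0.
\]

For \eqref{E3}, take $\phi_i(g)=|g|\I_{i\in I}$ and $u=t+o\log(en/o)$. There are at most $(en/o)^o$ sets $I$ of size $o$. Since $\E|\ip{x_i'}v|\le1$, a union bound shows that the left side is at most
\[
\frac on+8\sqrt{\frac on}\left(R+L\sqrt{\frac tn}+L\sqrt{\frac on\log\frac{en}o}\right)\le17R .
\]

For \eqref{E4}, the first inequality is the triangle inequality. For the second, take $p=2n$, $\phi_i(g)=|g|$ and $u=t$. The resulting bound is $2+16\sqrt2R\le3$.

For \eqref{E5}, take $\phi_i(g)=w_ig$ and $u=t+n\log5$, with a union bound over $w$ in a $\frac12$-net of the unit sphere of $\R^n$. The resulting bound is $16(2R+L\sqrt{\log5})\le22L$.\qed

\subsection{Proof of Proposition \ref{p:loc}}
The hypotheses are invariant under $z\mapsto-z$, so assume $\hat\mu\ge0$. Put
\[
w=z-\hat\mu\mathbf1-\hat\vartheta,\qquad Q=\|w\|_2/\sqrt n,\qquad S=\{i:\hat\vartheta_i\ne0\},\qquad k=|S|.
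\]
Note that $A\ge4$, and that $A\ell\le A\Omega_\ell\le n/16$ by Cauchy--Schwarz.

\medskip\noindent\underline{Step 1: Optimality.}
Whether or not $Q=0$, there is a subgradient $g$ of $A\|\cdot\|_\omega$ at $\hat\vartheta$ with
\[
w=Qg,\qquad\|g\|_2\le\sqrt n,\qquad\textstyle\sum_ig_i=0 .
\]
In particular $\ip gv\le A\|v\|_\omega$ for all $v$. Taking $v=\sgn(g_J)$, and then $v=g_{G^c}$, gives
\[
\|g_J\|_1\le A\Omega_{|J|}\ \text{ for all }J,\qquad\|g_{G^c}\|_2\le\sqrt n/16 .
\]
For small $\epsilon>0$, subtracting $\epsilon\sgn(\hat\vartheta)$ from $\hat\vartheta$ lowers $\|\hat\vartheta\|_\omega$ by exactly $\epsilon\Omega_k$. Thus $\ip g{\sgn(\hat\vartheta)}\ge A\Omega_k\ge\|g_S\|_1$. Equality must hold, so $g_i\hat\vartheta_i\ge0$ for all $i$, and
\begin{equation}\label{kkt}
\|g_S\|_1=A\Omega_k,\qquad|z_i-\hat\mu|=|w_i|+|\hat\vartheta_i| .
\end{equation}
Also $A\Omega_k\le\sqrt{kn}\le\sqrt{\Omega_kn}$, whence $k\le\Omega_k\le n/A^2$.

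\medskip\noindent\underline{Step 2: The residual scale.}
The entries of $w$ sum to zero, and $w_i\le z_i$ for $i\notin S$. By \eqref{stable},
\[
nQ\ge\|w\|_1=2\sum_iw_i^-\ge2\sum_{i\in G\setminus S}z_i^-\ge n\varsigma-4n\eta-4\nu\Omega_k\ge\frac{n\varsigma}2 .
\]
In the other direction, \eqref{kkt} gives $\sqrt nQ\le Q\|g_{G^c}\|_2+\|z_G\|_2+\sqrt n\hat\mu$. Therefore
\begin{equation}\label{Q}
AQ\ge2\nu\qquad\text{and}\qquad Q\le6\nu+2\hat\mu .
\end{equation}

\medskip\noindent\underline{Step 3: The location.}
By \eqref{kkt}, \eqref{stable} and $AQ\ge2\nu$,
\begin{align*}
\|\hat\vartheta_G\|_1=\sum_{i\in S\cap G}\big(|z_i-\hat\mu|-|w_i|\big)&\le(2\nu\Omega_k+n\eta+k\hat\mu)-AQ(\Omega_k-\Omega_\ell)\\
&\le n\eta+k\hat\mu+AQ\Omega_\ell .
\end{align*}
Summing the definition of $w$ over $G$, we obtain
\[
(n-\ell)\hat\mu=\sum_{i\in G}z_i+\sum_{i\notin G}w_i-\sum_{i\in G}\hat\vartheta_i\le3n\eta+k\hat\mu+2AQ\Omega_\ell .
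\]
Since $\ell+k\le n/2$ and $A\Omega_\ell\le n/16$, the upper bound in \eqref{Q} yields
\[
\hat\mu\le6\eta+\frac{4AQ\Omega_\ell}n\le6\eta+\frac{24A\nu\Omega_\ell}n+\frac{\hat\mu}2 .
\]
Rearranging proves the claim.\qed

\section{Auxiliary Lemmas}\label{s:aux}
We have used the following textbook facts.
\begin{itemize}
\item \emph{Symmetrization and contraction} \cite[Chapter 11, in particular Theorem 11.6]{BLM}. Let $\Psi$ be convex and nondecreasing, and let $\epsilon_i$ be independent random signs. For independent integrable processes $Y_i(v)$,
\[
\E\Psi\Big(\sup_v\sum_i(Y_i(v)-\E Y_i(v))\Big)\le\E\Psi\Big(2\sup_v\sum_i\epsilon_iY_i(v)\Big).
\]
For bounded $V\subset\R^p$ and $a_i$-Lipschitz $\phi_i$ with $\phi_i(0)=0$,
\[
\E\Psi\Big(\sup_{y\in V}\sum_i\epsilon_i\phi_i(y_i)\Big)\le\E\Psi\Big(\sup_{y\in V}\sum_i\epsilon_ia_iy_i\Big).
\]
\item \emph{Doob.} A nonnegative submartingale satisfies $\PP(\max_{k\le p}Y_k\ge y)\le\E Y_p/y$.
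\item \emph{Hoeffding and Bernstein} \cite[Chapter 2]{BLM}. Let $\bar Y$ be the mean of $p$ i.i.d.\ variables in $[0,b]$ with second moment at most $\nu^2$. Then $\PP(\bar Y-\E\bar Y\ge y)\le e^{-2py^2/b^2}$, and $|\bar Y-\E\bar Y|\le\nu\sqrt{2t/p}+bt/p$ with probability at least $1-2e^{-t}$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz} \cite{Mas}. With probability at least $1-2e^{-t}$, the empirical distribution function of $n$ i.i.d.\ variables is uniformly within $\sqrt{t/(2n)}$ of the true one.
\item \emph{Nets} \cite[Chapter 4]{Ver}. The unit sphere of $\R^n$ has a $\frac12$-net $\mathcal N$ with at most $5^n$ points, and $\|y\|_2\le2\max_{w\in\mathcal N}\ip wy$ for all $y$.
\end{itemize}

The first lemma takes the place of chaining.

\begin{lemma}\label{l:split}
Let $\max_j\Sigma_{jj}\le\rho^2$, and let $z$ be a random vector with $\E e^{\ip zu}\le e^{\|u\|_\Sigma^2}$ for all $u\in\R^d$. There is a random variable $W\ge0$ with $\E e^{W^2}\le2$ such that, almost surely,
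\[
\ip zv\le4\rho\sqrt n\,\|v\|_\lambda+4W\|v\|_\Sigma\qquad\text{for all }v\in\R^d .
\]
\end{lemma}
\begin{proof}
Let $a=\gamma\mathbf e_J/\rho$, where $\gamma$ is standard normal and $\mathbf e_J$ is an independent, uniformly chosen coordinate vector. Let $\pi$ be the law of a sum of $k$ independent copies of $a$, where $k\ge0$ is drawn with probability $2^{-k-1}$. Then
\begin{equation}\label{renew}
\int f\,d\pi=\frac12f(0)+\frac12\E_a\int f(u+a)\,\pi(du)\qquad\text{for measurable }f\ge0.
\end{equation}
Take $f(u)=\exp(\ip zu-2\|u\|_\Sigma^2)$, and put $Z=\int f\,d\pi$ and $Y=\int f(u)e^{\|u\|_\Sigma^2}\pi(du)$. We have $\frac12\le Z\le Y$, and $\E Y\le1$ by Fubini's theorem. Define
\[
\hat\pi=f\pi/Z,\qquad\zeta=\int\Sigma^{1/2}u\,\hat\pi(du),\qquad W=\|\zeta\|_2,\qquad y=z-4\Sigma^{1/2}\zeta .
\]
Jensen's inequality gives $e^{W^2}\le Y/Z\le2Y$, so $\E e^{W^2}\le2$.

The remainder $y$ obeys a deterministic bound. Indeed, \eqref{renew} and Jensen's inequality give
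\begin{align*}
2\ge\E_a\int\frac{f(u+a)}{f(u)}\,\hat\pi(du)&=\E_a\int e^{\ip{z-4\Sigma u}a-2\|a\|_\Sigma^2}\,\hat\pi(du)\\
&\ge\E_ae^{\ip ya-2\gamma^2}=\frac1{\sqrt5\,d}\sum_{j=1}^de^{y_j^2/(10\rho^2)}.
\end{align*}
Keep only the $j$ largest terms and use $2\sqrt5<e^{3/2}$. This shows that $(y_j^\sharp)^2\le15\rho^2\log(ed/j)$, so $y_j^\sharp\le4\rho\sqrt n\lambda_j$. To conclude, write $\ip zv=\ip yv+4\ip\zeta{\Sigma^{1/2}v}\le\sum_jy_j^\sharp v_j^\sharp+4W\|v\|_\Sigma$.
\end{proof}

The next lemma is a standard consequence of \cite[Lemma A.1]{BLT}. We include the proof.

\begin{lemma}\label{l:slope}
Under Assumption~\ref{a:re}, every $\Delta\in\R^d$ satisfies
\[
\|\beta^*\|_\lambda-\|\beta^*+\Delta\|_\lambda\le\frac{2\Lambda}{\sqrt\kappa}\|\Delta\|_\Sigma-\Big(1-\frac1{\cRE}\Big)\|\Delta\|_\lambda .
\]
\end{lemma}
\begin{proof}
Number the coordinates so that $|\beta_j^*|$ is nonincreasing and $|\Delta_{s+1}|\ge\dots\ge|\Delta_d|$. Then $|\Delta_j|\ge\Delta_j^\sharp$ for $j>s$. By rearrangement and Cauchy--Schwarz,
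\begin{align*}
\|\beta^*+\Delta\|_\lambda\ge\sum_j\lambda_j|\beta_j^*+\Delta_j|&\ge\|\beta^*\|_\lambda-\Lambda\|\Delta\|_2+\sum_{j>s}\lambda_j\Delta_j^\sharp\\
&\ge\|\beta^*\|_\lambda-2\Lambda\|\Delta\|_2+\|\Delta\|_\lambda .
\end{align*}
Inside the cone of Assumption~\ref{a:re}, $2\Lambda\|\Delta\|_2\le2\Lambda\|\Delta\|_\Sigma/\sqrt\kappa$. Outside it, $2\Lambda\|\Delta\|_2\le\|\Delta\|_\lambda/\cRE$.
\end{proof}

\begin{lemma}\label{l:elem}
Under Assumptions \ref{a:x} and \ref{a:xi}, for $b\ge0$ and $\|v\|_\Sigma=1$,
\[
\PP(|\xi_1'|\le b)\ge\frac b{16(b+\varsigma)}\qquad\text{and}\qquad\E\psi(\pm\ip{x_1'}v)\ge\frac18 .
\]
\end{lemma}
\begin{proof}
Let $b>0$. By Markov's inequality, $[-2\varsigma,2\varsigma]$ carries at least half the mass of $\xi_1$. Cut it into $k=\lceil4\varsigma/b\rceil\le4(b+\varsigma)/b$ intervals of length at most $b$. By Cauchy--Schwarz, $\xi_1$ and $\xi_{n+1}$ fall in the same interval with probability at least $1/(4k)$. This proves the first bound.

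The variable $g=\pm\ip{x_1'}v$ is symmetric with variance one, and $\E\cosh(g/L)\le e$. Hence $\E(g^+)^2=\frac12$ and $\E(g^+)^4\le12(e-1)L^4\le21L^4$. Since $\min\{y,T^2\}\ge y-y^2/(4T^2)$, we obtain $\E\psi(g)\ge\frac12-\frac{21}{196}-\frac14\ge\frac18$.
\end{proof}

\end{document}
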